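# An exact convergence threshold for the proximal ADMM on nonconvex multiblock problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Su and Huang (2026) study the proximal ADMM for nonconvex problems in which lower semicontinuous blocks are followed by several smooth blocks, under block anti-upper triangular constraints. We replace their structural, rank and penalty hypotheses by one explicit inequality. Let $\rho$ be the contraction factor of one Gauss–Seidel sweep over the smooth blocks, and let $\eta$ be the size of their Lipschitz constants relative to the penalty. For constant proximal terms and a dual step $\gamma\in[1,2)$, the iterates converge under the Kurdyka–Łojasiewicz (KL) property if
$$\gamma<2(1-\eta)\frac{1-\rho}{1+\rho},$$
and this bound is optimal. For every constraint matrix and every $\gamma\in(0,2)$, convergence for small $\eta$ and arbitrary nonsmooth blocks holds if and only if $\rho<(2-\gamma)/(2+\gamma)$. For the unit step the criterion is $\rho<1/3$. The criterion is necessary already for convex problems with at least two independent constraints. It also shows that the penalty condition of the earlier theorem needs a correction.

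## 1. Introduction

We study the linearly constrained problem
$$\min_x\ F(x):=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\qquad Ax:=\sum_{i=1}^nA_ix_i=b. \tag{1}$$
The functions indexed by $N=\{1,\dots,n-m\}$ are only lower semicontinuous. Those indexed by $S=\{n-m+1,\dots,n\}$ have Lipschitz gradients. None needs to be convex. Three instances guide the discussion.

**Example 1: Consensus.** The constraints are $x_i=x_1$ for $i\ge2$, and $x_1$ carries a regularizer or a discrete constraint.

**Example 2: Linear dynamics.** The smooth blocks are states $y_1,\dots,y_m$, and each increment $y_j-y_{j-1}$ is an affine function of sparse or quantized controls.

**Example 3: Block anti-upper triangular constraints.** The matrix $A$ has $m$ block rows, $A_{j,i}=0$ for $i>n-j+1$, and $\operatorname{range}(A_{j,i})\subseteq\operatorname{range}(A_{j,n-j+1})$ for all $i,j$. This class, due to Deng et al. (2026), contains the first two examples.

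Most nonconvex analyses use the *range assumption* $\operatorname{range}(A)=\operatorname{range}(A_n)$, which fails in these examples when $m>1$. Theorem 3 of Deng et al. (2026) asserts finite-length convergence for Example 3 when the anti-diagonal blocks are injective and the penalties satisfy a recursive system of inequalities.

We determine exactly when such a theorem holds. The answer depends on the constraints through one number $\rho\in[0,1]$. Without proximal terms on the smooth blocks, the range assumption gives $\rho=0$. What the method needs is $\rho<1/3$.

### 1.1. Related works

**Convergence under the range assumption.** Basic results are due to Li & Pong (2015), Wang et al. (2019) and Boţ & Nguyen (2020). Gonçalves et al. (2017) and Yashtini (2020) allow dual steps in $(0,2)$. Themelis & Patrinos (2020) obtain tight two-block bounds, including the penalty threshold $\beta>2L$ for an identity last block. Our bound reduces to this one at $\rho=0$, $\gamma=1$.

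**Convergence without it.** Besides Deng et al. (2026), the closest work is Li & Yuan (2025), who treat smooth problems with nonlinear dynamics using recursively chosen penalties. Both papers give sufficient conditions only. Zhang & Luo (2020) handle box constraints by adding a smoothing sequence. Kong & Monteiro (2021) and Maia et al. (2026) use damped or adaptive schemes for convex nonsmooth terms. Lin et al. (2026) analyze two-block ADMM with a fixed penalty under prox-regularity and subtransversality. The last four papers permit a nonsmooth last block, which we do not, but they exclude general lower semicontinuous blocks. Table 1 in the appendix summarizes the comparison.

**Thresholds and counterexamples.** Three-block ADMM can diverge (Chen et al., 2016), even with an identity third block (Xu & Wang, 2026). A sufficiently small dual step restores convergence for convex problems with an error bound (Hong & Luo, 2017). For linear saddle-point systems, tolerances of the same form as ours, including $1/3$, appear as sufficient inner accuracies for inexact Uzawa methods (Bramble et al., 1997; Bacuta, 2006).

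### 1.2. Contributions

- We prove boundedness, an $O(\epsilon^{-2})$ iteration bound and finite-length convergence under one inequality (Theorems 1–3). Neither triangular structure nor injectivity is assumed. The proximal terms on the nonsmooth blocks may be arbitrarily small.
- The threshold on $\rho$ is exact for each constraint matrix, including the case of equality (Theorem 4).
- For $\gamma\in[1,2)$ and constant proximal terms, the resulting penalty bound is the best possible in terms of $\rho$ and $\eta$ (Theorem 5).
- We give a three-variable counterexample to Theorem 3 of Deng et al. (2026) as printed. Lemma 1 and Theorem 3 supply a corrected version that needs no injectivity.

### 1.3. Notation

Matrix variables are identified with vectors. Norms are Euclidean or spectral, and $\|x\|_Q^2=\langle x,Qx\rangle$. We write $\partial$ for the limiting subdifferential and $\Delta z^k=z^k-z^{k-1}$. The letter $C$ denotes constants independent of the iteration indices. A pair $(x,\lambda)$ is *stationary* if $Ax=b$ and $-A^{\mathrm T}\lambda\in\partial F(x)$.

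### 1.4. Organization

Section 2 states the algorithm and the results. Section 3 works out two examples by hand, and Section 4 concludes. The proofs are in Appendix A.

## 2. The proximal ADMM and its sweep factor

For a penalty matrix $B\succ0$, let
$$\mathcal L(x,\lambda)=F(x)+\langle\lambda,Ax-b\rangle+\tfrac12\|Ax-b\|_B^2 .$$

> **Algorithm 1 (proximal ADMM).** Choose $(x^0,\lambda^0)$, $\gamma\in(0,2)$ and symmetric matrices $Q_i^k\succeq0$. For $k=1,2,\dots$:
>
> 1. For $i=1,\dots,n$, take
> $$x_i^k\in\arg\min_{x_i}\ \mathcal L(x_{<i}^k,x_i,x_{>i}^{k-1},\lambda^{k-1})+\tfrac12\|x_i-x_i^{k-1}\|_{Q_i^k}^2 .$$
> 2. Set $\lambda^k=\lambda^{k-1}+\gamma B(Ax^k-b)$.

The method of Deng et al. (2026) is the case $\gamma=1$, $B=\operatorname{diag}(\beta_1I,\dots,\beta_mI)$.

### 2.1. Convergence analysis in the nonconvex setting

For $i\in S$, fix $Q_i$ with $0\preceq Q_i\preceq Q_i^k$ for all $k$. For a constant sequence, take $Q_i=Q_i^k$. Put
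$$H_i=A_i^{\mathrm T}BA_i+2Q_i,\qquad P_i=B^{1/2}A_i\,(A_i^{\mathrm T}BA_i+Q_i)^{-1}A_i^{\mathrm T}B^{1/2}.$$
The inverse exists under A(2) below. If $Q_i=0$, then $P_i$ is the orthogonal projector onto $\operatorname{range}(B^{1/2}A_i)$. With $V=\operatorname{range}(B^{1/2}A)$, the *sweep factor* is
$$\rho=\big\|\Pi|_V\big\|,\qquad \Pi=(I-P_n)(I-P_{n-1})\cdots(I-P_{n-m+1}).$$
Let $L_i$ be a Lipschitz constant of $\nabla f_i$, and define
$$\eta=\max_{i\in S}\frac{L_i}{\lambda_{\min}(H_i)},\qquad q=\max_{i\in S}\sup_k\frac{\|Q_i^k-Q_i\|}{\lambda_{\min}(H_i)},\qquad\theta=\max\{1-\gamma,0\},$$
$$W=2\rho+(1-\rho)\eta+2(1+\rho)(q+\theta\eta/\gamma).$$

**Assumption 1.**

- **A(1)** Each $f_i$ is proper, lower semicontinuous and bounded below. For $i\in S$, $f_i$ is differentiable everywhere with $L_i$-Lipschitz gradient. Moreover $b\in\operatorname{range}(A)$, and $F$ has bounded sublevel sets on $\{Ax=b\}$.
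- **A(2)** The sequences $\{Q_i^k\}$ are bounded. For some $q_0>0$, $Q_i^k\succeq q_0I$ for all $i\in N$ and all $k$. For $i\in S$, $H_i\succ0$.
- **A(3)** $\quad2\gamma W^2<(2-\gamma)^2(1-\eta)(1-\rho^2)$.

Under A(1) and A(2), every subproblem has a solution. For consistent constraints, A(1) follows by back substitution from the coercivity, smoothness and injectivity hypotheses of Deng et al. (2026).

The next lemma explains A(3). Let $\rho_0$ be the value of $\rho$ obtained when each $P_i$ is replaced by the orthogonal projector onto its range. Scaling $B$ does not change $\rho_0$.

**Lemma 1.**

(i) *Always $\rho\le1$, and $\rho<1$ if and only if $\sum_{i\in S}\operatorname{range}(A_i)=\operatorname{range}(A)$.*

(ii) *If $q=0$, and either $\gamma\ge1$ or $\eta=0$, then A(3) is equivalent to*
$$\gamma<2(1-\eta)\frac{1-\rho}{1+\rho}. \tag{2}$$

(iii) *Suppose $\rho_0<(2-\gamma)/(2+\gamma)$. For all large $t$, A(3) holds with penalty $tB$ and $Q_i^k=\sqrt t\,I$, $i\in S$. If each $A_i$, $i\in S$, is injective, any bounded sequences $Q_i^k\succeq0$ independent of $t$ may be used instead.*

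(iv) *In Example 3, let $B=\operatorname{diag}(\beta_jI)$ with $\beta_{j+1}\ge\kappa\beta_j$ and $\kappa\ge1$. Then $\rho_0\le C_A\kappa^{-1/2}$, where $C_A$ depends only on $A$.*

For instance, if $\gamma=1$, $B=\beta I$ and $Q_i^k=0$ for $i\in S$, then A(3) reads
$$\rho<\frac13,\qquad \beta>\frac{2(1-\rho)}{1-3\rho}\,\max_{i\in S}\frac{L_i}{\lambda_{\min}(A_i^{\mathrm T}A_i)} .$$

#### 2.1.1. Global convergence

Write $\mathcal L^k=\mathcal L(x^k,\lambda^k)$, $r^k=Ax^k-b$ and $e_k=(\|\Delta x^k\|^2+\|r^k\|_B^2)^{1/2}$. The central estimate is a decrease of $\mathcal L$ over windows of iterations.

**Lemma 2 (Sufficient decrease).** *Under Assumption 1, there are $c_1,C_1>0$ such that*
$$\mathcal L^t+c_1\sum_{k=s+1}^te_k^2\le\mathcal L^s+C_1e_s^2\qquad\text{for all }1\le s<t. \tag{3}$$

**Theorem 1 (Boundedness and complexity).** *Under Assumption 1, from any starting point, $\{(x^k,\lambda^k)\}$ is bounded and $\sum_ke_k^2<\infty$. Moreover,*
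$$\min_{1\le k\le T}\Big\{\operatorname{dist}\big(-A^{\mathrm T}\lambda^k,\partial F(x^k)\big)+\|Ax^k-b\|\Big\}=O(T^{-1/2}).$$

**Theorem 2 (Limit points).** *Under Assumption 1, $\mathcal L^k$ has a finite limit $\mathcal L^\infty$. The set $\Omega$ of limit points is nonempty and compact, consists of stationary pairs, and satisfies $\mathcal L=\mathcal L^\infty$ on $\Omega$.*

**Theorem 3 (Global convergence).** *Let Assumption 1 hold, and let $\mathcal L$ have the KL property on $\Omega$, as it does when all $f_i$ are semialgebraic. Then*
$$\sum_{k\ge1}\big(\|\Delta x^k\|+\|\Delta\lambda^k\|\big)<\infty,$$
*and $(x^k,\lambda^k)$ converges to a stationary pair of (1).*

#### 2.1.2. Necessity

An *extension* of the constraint system adds finitely many scalar nonsmooth blocks, updated first, whose columns lie in $\operatorname{range}(A)$. It leaves $V$ and $\rho$ unchanged and preserves the structure in Example 3. We say that Algorithm 1 *cycles* if it has an orbit of period two on which $Ax^k\ne b$ and every subproblem has a unique solution.

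**Theorem 4 (The threshold on $\rho$ is exact).** *Fix any $A$, $B$, $\gamma\in(0,2)$ and $Q_i^k=Q_i$ with $H_i\succ0$, $i\in S$. Suppose that*
$$\rho\ge\frac{2-\gamma}{2+\gamma}.$$
*For every $\bar L>0$, Algorithm 1 cycles on some semialgebraic problem that is posed on an extension and satisfies A(1), A(2) and $L_i\le\bar L$. Either of the following can be arranged.*

(a) *There is one new block, and its function is the indicator of $\{-1,1\}$.*

(b) *If $\operatorname{rank}A\ge2$, all functions are convex, and each new block, with column $a$, has proximal weight $\alpha\,a^{\mathrm T}Ba$. Here $\alpha>0$ can be prescribed arbitrarily.*

*If the inequality is strict and $Q_i=0$ for $i\in S$, the same problem with the same proximal terms cycles for every penalty $tB$, $t\ge1$.*

Conversely, if $\rho<(2-\gamma)/(2+\gamma)$ and $q=0$, then A(3) holds for all small $\eta$, by Lemma 1(ii) and continuity. So this inequality is necessary and sufficient for Theorem 3 to hold, for some $\bar L>0$, on all extensions. Part (b) shows that, for this class, the convex and nonconvex thresholds coincide.

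**Theorem 5 (The penalty bound is optimal).** *Let $\gamma\in(0,2)$, $\rho\in[0,1)$ and $\eta\in(0,1)$ satisfy*
$$\gamma>2(1-\eta)\frac{1-\rho}{1+\rho}.$$
*Then Algorithm 1 cycles on a semialgebraic problem satisfying A(1) and A(2) with these values of $\rho$ and $\eta$. The problem belongs to Example 3, has scalar blocks and a nonzero anti-diagonal, and uses $B=I$ and $Q_i^k=0$ for $i\in S$.*

### 2.2. Convergence analysis in the strongly convex setting

Inequality (3) also gives a linear rate. It requires no upper bound on the penalty and no strong convexity of individual blocks.

**Theorem 6 (R-linear convergence).** *Let Assumption 1 hold, let all $f_i$ be convex, and let $F$ be strongly convex on $\{Ax=b\}$. Then $(x^k,\lambda^k)$ converges R-linearly to a stationary pair.*

## 3. Worked examples

### 3.1. A chain of three variables

Take the rows $x_3-x_2=0$ and $x_2-x_1=0$, with penalties $\beta_1$ and $\beta_2$ respectively. Let $f_1$ be the indicator of $\{-1,1\}$ and $f_2=f_3=0$. Use proximal weights $(1,0,0)$, $\gamma=1$ and $\beta_1=\beta_2=\beta>5$. Then
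$$x^k=(-1)^k\big(1,\tfrac15,\tfrac15\big),\qquad\lambda^k=(-1)^k\big(0,-\tfrac{2\beta}5\big)$$
is an orbit.

Indeed, from an even iterate the first subproblem minimizes $\frac\beta2(x_1+\frac15)^2+\frac12(x_1-1)^2$ over $\{-1,1\}$. Its solution is $-1$, since $\frac{8\beta}{25}+2<\frac{18\beta}{25}$. The second minimizes $(x_2+\frac35)^2+(x_2-\frac15)^2$, so $x_2=-\frac15$. Then $x_3=-\frac15$ and $\lambda=(0,\frac{2\beta}5)$. The next iteration follows by symmetry.

For large $\beta$, this instance satisfies every hypothesis of Theorem 3 in Deng et al. (2026), with their convention $\bar\beta_1=0$: their constants $\theta_{0,l}$ and $\theta_{3,l}$ vanish, and $\theta_{1,l}=O(1/\beta)$. That theorem therefore fails as printed. The proof of their Lemma 6 bounds the penalties $\beta_j$, $j\le n-l+1$, by a maximum that omits $j=n-l+1$.

For these smooth columns, $\rho^2=\beta_1/(\beta_1+\beta_2)$. With the unit step, large penalties work for all nonsmooth blocks exactly when $\beta_2>8\beta_1$. For example, $\beta_2=15\beta_1$ and $\beta_1>6\max\{L_2,L_3\}$ suffice. With equal penalties, the exact range of dual steps is $0<\gamma<6-4\sqrt2$.

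### 3.2. A long chain

Consider Example 2 with $m\ge2$ scalar states, $y_0=0$ and $Q_i=0$. Let $\omega_j$ be the penalty of the row containing $y_j-y_{j-1}$. The scaled columns are $a_j=\sqrt{\omega_j}\,\mathbf e_j-\sqrt{\omega_{j+1}}\,\mathbf e_{j+1}$ for $j<m$, and $a_m=\sqrt{\omega_m}\,\mathbf e_m$.

**The unit step needs exponentially graded penalties.** The vector $z_j=\sum_{l\le j}\mathbf e_l/\sqrt{\omega_l}$ is orthogonal to $a_1,\dots,a_{j-1}$. The remaining columns vanish in the first $j-1$ coordinates, so $\|\Pi z_j\|\ge\|z_{j-1}\|$. Thus $\rho<1/3$ forces $\|z_j\|^2>9\|z_{j-1}\|^2$ for $j\ge2$, and hence
$$\omega_1/\omega_m>8\cdot9^{m-2}.$$

**A polynomially small step allows equal penalties.** Let all $\omega_j=1$, and write $\nu=\Pi\mu=\mu+\sum_jd_ja_j$. Then $\nu_m=0$ and $\nu_j-\nu_{j+1}=-d_{j+1}$. Therefore
$$\|\nu\|^2\le\frac{m^2}2\sum_jd_j^2\le\frac{m^2}2\big(\|\mu\|^2-\|\nu\|^2\big).$$
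This gives $1-\rho^2\ge2/(m^2+2)$, so $2(1-\rho)/(1+\rho)>1/(m^2+2)$. By Lemma 1(iii), every $\gamma\le1/(m^2+2)$ works with a sufficiently large common penalty.

## 4. Conclusion

The sweep factor decides whether the proximal ADMM with a large penalty converges for arbitrary nonsmooth blocks. For $\gamma\ge1$ and constant proximal terms, (2) also gives the optimal worst-case penalty. These statements concern classes of problems, and a particular instance may converge outside the stated region. We do not claim that the dependence of A(3) on $q$, or on $\eta$ when $\gamma<1$, is optimal. Equality in (2) with $\eta>0$ is not decided here.

## References

- Bacuta, C. A unified approach for Uzawa algorithms. *SIAM J. Numer. Anal.* 44, 2006.
- Bolte, J., Sabach, S., Teboulle, M. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.* 146, 2014.
- Boţ, R. I., Nguyen, D.-K. The proximal alternating direction method of multipliers in the nonconvex setting: convergence analysis and rates. *Math. Oper. Res.* 45, 2020.
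- Bramble, J. H., Pasciak, J. E., Vassilev, A. T. Analysis of the inexact Uzawa algorithm for saddle point problems. *SIAM J. Numer. Anal.* 34, 1997.
- Chen, C., He, B., Ye, Y., Yuan, X. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Math. Program.* 155, 2016.
- Deng, Z., Su, Y., Huang, W. A proximal ADMM for multiblock problems with block anti-upper triangular constraints. *ICML*, PMLR 306, 2026.
- Gonçalves, M. L. N., Melo, J. G., Monteiro, R. D. C. Convergence rate bounds for a proximal ADMM with over-relaxation stepsize parameter for solving nonconvex linearly constrained problems. arXiv:1702.01850, 2017.
- Hong, M., Luo, Z.-Q. On the linear convergence of the alternating direction method of multipliers. *Math. Program.* 162, 2017.
- Kong, W., Monteiro, R. D. C. Global complexity bound of a proximal ADMM for linearly-constrained nonseparable nonconvex composite programming. arXiv:2110.12502, 2021.
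- Li, B., Yuan, Y. Convergent proximal multiblock ADMM for nonconvex dynamics-constrained optimization. arXiv:2506.17405, 2025.
- Li, G., Pong, T. K. Global convergence of splitting methods for nonconvex composite optimization. *SIAM J. Optim.* 25, 2015.
- Lin, H., Yang, J., Chen, S., Ma, S. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172, 2026.
- Maia, L. F., Monteiro, R. D. C., Silva, G. N. A parallel adaptive proximal ADMM for linearly constrained separable composite optimization problems. arXiv:2611.00570, 2026.
- Themelis, A., Patrinos, P. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.* 30, 2020.
- Wang, Y., Yin, W., Zeng, J. Global convergence of ADMM in nonconvex nonsmooth optimization. *J. Sci. Comput.* 78, 2019.
- Xu, J., Zikatanov, L. The method of alternating projections and the method of subspace corrections in Hilbert space. *J. Amer. Math. Soc.* 15, 2002.
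- Xu, K., Wang, X. AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block. arXiv:2608.14396, 2026.
- Yashtini, M. Multi-block nonconvex nonsmooth proximal ADMM: convergence and rates under Kurdyka–Łojasiewicz property. arXiv:2009.04014, 2020.
- Zhang, J., Luo, Z.-Q. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. *SIAM J. Optim.* 30, 2020.

## A. Appendix

### A.1. Table of related works

*Table 1. Fixed-penalty results for nonconvex ADMM.*

| Work | Nonsmooth terms | Coupling | Parameter condition |
|---|---|---|---|
| Gonçalves et al. (2017); Yashtini (2020) | lower semicontinuous | range assumption | sufficient |
| Themelis & Patrinos (2020) | lower semicontinuous | two blocks, surjective smooth block | tight |
| Lin et al. (2026) | prox-regular, last block included | two blocks, subtransversality | sufficient |
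| Deng et al. (2026) | lower semicontinuous | triangular, injective anti-diagonal | see Section 3.1 |
| This paper | lower semicontinuous | any matrix with $\rho<\frac{2-\gamma}{2+\gamma}$ | exact in $\rho$; tight in $\eta$ for $\gamma\ge1$, $q=0$ |

### A.2. Proof of Lemma 1

(i) We have $0\preceq P_i\preceq I$ and $\operatorname{range}(P_i)=\operatorname{range}(B^{1/2}A_i)$. Hence
$$\|(I-P_i)\mu\|^2\le\|\mu\|^2-\langle\mu,P_i\mu\rangle .$$
So $\|\Pi\mu\|\le\|\mu\|$, with equality exactly when $P_i\mu=0$ for all $i\in S$. A nonzero $\mu\in V$ with this property exists exactly when these ranges do not span $V$.

(ii) Put $\xi=(1-\eta)(1-\rho)/(1+\rho)\le1$. For $W=2\rho+(1-\rho)\eta=(1+\rho)(1-\xi)$, expansion gives
$$2\gamma W^2-(2-\gamma)^2(1-\eta)(1-\rho^2)=(1+\rho)^2(\gamma-2\xi)(2-\gamma\xi). \tag{4}$$
The last factor is positive.

(iii) With $Q_i=\sqrt t\,I$, each $P_i$ tends to the orthogonal projector onto its range. Also $q=0$ and $\eta=O(t^{-1/2})$. In the injective case take $Q_i=0$, so that $\rho=\rho_0$ and $\eta,q=O(t^{-1})$. In both cases $(\rho,\eta,q)\to(\rho_0,0,0)$, where the strict inequality A(3) holds by (ii).

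(iv) Apply the orthogonal projection sweep to a unit vector of $V$. Let $\nu\in V$ be the vector obtained just after column $i=n-j+1$. Then $\|\nu\|\le1$ and
$$\sum_{l\le j}\sqrt{\beta_l}\,A_{l,i}^{\mathrm T}\nu_l=0 .$$
The component $\nu_j$ lies in $\operatorname{range}(A_{j,i})$, on which $A_{j,i}^{\mathrm T}$ is injective. Hence $\|\nu_j\|\le C\kappa^{-1/2}$, with $C$ depending only on $A$. Later columns vanish in row $j$, so they do not change this component. This bounds every component of the final vector. ∎

### A.3. Proof of Lemma 2

From now on we take $B=I$. This is achieved by the substitution $(A,b,\lambda)\mapsto(B^{1/2}A,B^{1/2}b,B^{-1/2}\lambda)$, which preserves $x^k$, $\mathcal L^k$, $e_k$, $\rho$, $\eta$ and $q$. The component of $\lambda^k$ in $V^\perp$ is constant and affects neither $\mathcal L$ nor the primal updates, so we also take $\lambda^k\in V$. Write $c_\rho=\sqrt{1-\rho^2}$.

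A *chain* consists of vectors $\mu_{n-m},\dots,\mu_n\in V$ and steps $d_i$ with $\mu_i=\mu_{i-1}+A_id_i$ for $i\in S$. To a chain we attach stacked vectors $\delta,\varepsilon$ with blocks
$$\delta_i=H_i^{1/2}d_i,\qquad\varepsilon_i=H_i^{-1/2}(A_i^{\mathrm T}\mu_i+Q_id_i).$$
Chains form a vector space, and $\delta,\varepsilon$ depend linearly on the chain.

For $\varepsilon=0$, identity (5) below is the usual energy identity of subspace correction (see Xu & Zikatanov, 2002). Inequality (6) takes the place of the row-by-row multiplier estimate of Deng et al. (2026). Its constants do not depend on $m$.

**Lemma 3.** *Every chain satisfies*
$$\|\mu_{n-m}\|^2-\|\mu_n\|^2=\|\delta\|^2-2\langle\varepsilon,\delta\rangle=\|\delta-\varepsilon\|^2-\|\varepsilon\|^2, \tag{5}$$
$$c_\rho\|\mu_n\|\le\rho\|\delta-\varepsilon\|+\|\varepsilon\|. \tag{6}$$

*Proof.* For $i\in S$,
$$\|\mu_{i-1}\|^2-\|\mu_i\|^2=\|A_id_i\|^2-2\langle A_i^{\mathrm T}\mu_i,d_i\rangle=\|\delta_i\|^2-2\langle\varepsilon_i,\delta_i\rangle .$$
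Summing gives (5).

Let $(\bar\mu,\bar d)$ be the chain with the same initial vector and $\bar\varepsilon=0$. Its steps are $\bar d_i=-(A_i^{\mathrm T}A_i+Q_i)^{-1}A_i^{\mathrm T}\bar\mu_{i-1}$, so $\bar\mu_n=\Pi\mu_{n-m}$. By (5), $\|\bar\mu_n\|^2\le\rho^2(\|\bar\mu_n\|^2+\|\bar\delta\|^2)$. That is, $c_\rho\|\bar\mu_n\|\le\rho\|\bar\delta\|$.

The difference $(\mu',d')=(\mu-\bar\mu,d-\bar d)$ starts at zero and has the same $\varepsilon$ as the original chain. So (5) gives $\|\mu_n'\|^2+\|\delta'-\varepsilon\|^2=\|\varepsilon\|^2$. Since $\bar\delta=(\delta-\varepsilon)-(\delta'-\varepsilon)$,
$$c_\rho\|\mu_n\|\le\rho\|\delta-\varepsilon\|+\big(\rho\|\delta'-\varepsilon\|+c_\rho\|\mu_n'\|\big).$$
The bracket is at most $\|\varepsilon\|$ by Cauchy–Schwarz, because $\rho^2+c_\rho^2=1$. ∎

*Proof of Lemma 2.* A(3) implies $\rho<1$ and $\eta<1$. Since A(3) is strict, we may increase $\eta$ slightly and assume $\eta>0$.

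**Step 1: Each iteration is a chain.** For $k\ge1$, put
$$\mu_i^k=\lambda^{k-1}+\sum_{j\le i}A_jx_j^k+\sum_{j>i}A_jx_j^{k-1}-b .$$
The optimality conditions are
$$v_i^k:=-A_i^{\mathrm T}\mu_i^k-Q_i^k\Delta x_i^k\in\partial f_i(x_i^k). \tag{7}$$
For $i\in S$, let $y_i=H_i^{1/2}x_i$, and set $h(y)=\sum_{i\in S}f_i(H_i^{-1/2}y_i)$. Then $\nabla h$ is $\eta$-Lipschitz. The vectors $\mu_i^k$ and the steps $\Delta x_i^k$ form a chain. By (7), its attached vectors are
$$\delta^k=\Delta y^k,\qquad\varepsilon^k=-\nabla h(y^k)-w^k,\qquad w_i^k=H_i^{-1/2}(Q_i^k-Q_i)\Delta x_i^k .$$
With $u^k=\nabla h(y^k)-\nabla h(y^{k-1})$, we have
$$\|u^k\|\le\eta\|\delta^k\|,\qquad\|w^k\|\le q\|\delta^k\|,\qquad\langle w^k,\delta^k\rangle\ge0 .$$

**Step 2: Primal descent.** Note that $\mathcal L=F+\frac12\|\lambda+Ax-b\|^2-\frac12\|\lambda\|^2$. By (5), the smooth updates in iteration $k$ decrease $\mathcal L$ by
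$$G_k=h(y^{k-1})-h(y^k)+\langle\nabla h(y^k)+w^k,\delta^k\rangle+\tfrac12\|\delta^k\|^2 .$$
The function $\phi=h+\frac\eta2\|\cdot\|^2$ is convex with $2\eta$-Lipschitz gradient. It therefore satisfies the standard inequality
$$\phi(y')-\phi(y)-\langle\nabla\phi(y),y'-y\rangle\ge\frac1{4\eta}\|\nabla\phi(y')-\nabla\phi(y)\|^2 .$$
Themelis & Patrinos (2020) use a bound of this type for two blocks. Here it yields
$$G_k\ge\frac{1-\eta}2\|\delta^k\|^2+\frac{\|u^k+\eta\delta^k\|^2}{4\eta}=\frac{1-\eta}4\big(\|\delta^k\|^2+X_k^2\big),$$
where $X_k\ge0$ is defined by
$$X_k^2:=\|\delta^k\|^2+\frac{\|u^k+\eta\delta^k\|^2}{\eta(1-\eta)}=\frac{\|\delta^k+u^k\|^2}{1-\eta}+\frac{\|u^k\|^2}{\eta}.$$

Fix $1\le s<t$. For a sequence $z$, write $|z|_*=(\sum_{k=s+1}^t\|z^k\|^2)^{1/2}$. Define $Z\ge0$ by $Z^2=\frac12(|\delta|_*^2+|X|_*^2)$. The two expressions for $X_k^2$ and Cauchy–Schwarz give
$$|\delta|_*\le Z,\qquad|\delta+u|_*+|u|_*+|\delta|_*\le|X|_*+|\delta|_*\le2Z. \tag{8}$$
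The nonsmooth updates decrease $\mathcal L$ by at least $\frac{q_0}2\|\Delta x_N^k\|^2$. The dual update increases it by $\gamma\|r^k\|^2$. Thus
$$\mathcal L^t-\mathcal L^s\le-\frac{q_0}2|\Delta x_N|_*^2-\frac{1-\eta}2Z^2+\gamma|r|_*^2. \tag{9}$$

**Step 3: Dual ascent.** On sequences indexed by $s+1,\dots,t$, let $D$ be the delay operator: $(Dz)^{s+1}=0$, and $(Dz)^k=z^{k-1}$ otherwise. Put
$$E=(I-\theta D)^{-1},\qquad J=(D-\theta I)E .$$
Then $\|D\|\le1$ and $\|E\|\le1/(1-\theta)$. Also $\|J\|\le1$, because
$$|(I-\theta D)z|_*^2-|(D-\theta I)z|_*^2=(1-\theta^2)\big(|z|_*^2-|Dz|_*^2\big)\ge0 .$$
Multiplication by $I-\theta D$ verifies the identities
$$(1+\theta)E(I-D)=I-J,\qquad(1+\theta)E=I+\theta E(I+D). \tag{10}$$

For a sequence $z^s,\dots,z^t$, define $Kz=(1+\theta)E\Delta z$. When $\gamma\ge1$, this is just $\Delta z$. The sequences $\Delta z$ and $(I-D)z$ differ only by $-z^s$ in the first entry. Below, $O(e_s)$ denotes a sequence whose $|\cdot|_*$-norm is at most $Ce_s$. By (10),
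$$K\delta=\delta-J\delta+O(e_s),\qquad-K\varepsilon=u+g+O(e_s),$$
where $g=\theta E(I+D)u+(I-J)w$. Since $\theta/(1-\theta)=\theta/\gamma$,
$$|g|_*\le2(q+\theta\eta/\gamma)|\delta|_* .$$

At each index $k$, applying $K$ forms a linear combination of chains, which is again a chain. Apply (6) at each index, followed by Minkowski's inequality and (8):
$$\begin{aligned}
c_\rho|K\mu_n|_*&\le\rho|K\delta-K\varepsilon|_*+|K\varepsilon|_*\\
&\le\rho\big(|\delta+u|_*+|u|_*+|\delta|_*\big)+(1-\rho)|u|_*+(1+\rho)|g|_*+Ce_s\\
&\le WZ+Ce_s .
\end{aligned}$$

Since $\mu_n^k=\lambda^{k-1}+r^k$, we have $\Delta\mu_n=(I-(1-\gamma)D)r+O(e_s)$. If $\gamma\le1$, this gives $K\mu_n=(2-\gamma)r+O(e_s)$. If $\gamma>1$, the triangle inequality gives $|K\mu_n|_*\ge(2-\gamma)|r|_*-Ce_s$. In both cases,
$$|r|_*\le\frac{W}{(2-\gamma)c_\rho}\,Z+Ce_s. \tag{11}$$

**Step 4: Conclusion.** A(3) says that $\gamma W^2/((2-\gamma)^2c_\rho^2)<(1-\eta)/2$. By (11) and Young's inequality, there is $c>0$, independent of $s$ and $t$, such that
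$$(\gamma+c)|r|_*^2\le\Big(\frac{1-\eta}2-c\Big)Z^2+Ce_s^2 .$$
Insert this in (9) and use $Z^2\ge|\delta|_*^2\ge\min_{i\in S}\lambda_{\min}(H_i)\,|\Delta x_S|_*^2$. This proves (3). ∎

### A.4. Proofs of Theorems 1–3

**Proof of Theorem 1.** We use the summation argument of Gonçalves et al. (2017, Lemma 3.8). Since $r^k=\Delta\lambda^k/\gamma$,
$$\mathcal L^k\ge\inf F+\frac{\|\lambda^k\|^2-\|\lambda^{k-1}\|^2}{2\gamma}.$$
Averaging over $k$ shows that $\limsup_k\mathcal L^k\ge\inf F>-\infty$. Inequality (3) with $s=1$ now gives $\sup_{k\ge1}\mathcal L^k<\infty$ and
$$c_1\sum_{k\ge2}e_k^2\le\mathcal L^1-\inf F+C_1e_1^2 .$$
We have $\mu_i^k-\lambda^k=(1-\gamma)r^k-\sum_{j>i}A_j\Delta x_j^k$. So (7) gives
$$v^k\in\partial F(x^k),\qquad\|v^k+A^{\mathrm T}\lambda^k\|\le Ce_k,\qquad\operatorname{dist}\big(0,\partial\mathcal L(x^k,\lambda^k)\big)\le Ce_k. \tag{12}$$
This proves the complexity bound.

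Let $A_S$ collect the smooth columns. By Lemma 1(i), $\operatorname{range}(A_S)=V$. Hence $\bar x^k=x^k-(0,A_S^{+}r^k)$ is feasible, where $A_S^+$ is the pseudoinverse. The descent lemma and (12) yield
$$F(\bar x^k)\le F(x^k)-\langle v_S^k,A_S^+r^k\rangle+C\|r^k\|^2\le\mathcal L^k+Ce_k^2. \tag{13}$$
By A(1), $\bar x^k$ is bounded, and hence so is $x^k$. The gradients $v_S^k$ are then bounded, and (12) bounds $A_S^{\mathrm T}\lambda^k$. Since $A_S^{\mathrm T}$ is injective on $V$, $\lambda^k$ is bounded. ∎

**Proof of Theorem 2.** By (3) and $e_s\to0$, we have $\limsup_t\mathcal L^t\le\liminf_s\mathcal L^s$. So $\mathcal L^k$ converges, and its limit is finite by the preceding proof. Theorem 1 makes $\Omega$ nonempty and compact.

Suppose $(x^k,\lambda^k)\to(x^*,\lambda^*)$ along a subsequence. Comparing $x_i^k$ with $x_i^*$ in its subproblem gives
$$f_i(x_i^k)+\tfrac12\|\mu_i^k\|^2\le f_i(x_i^*)+\tfrac12\|\mu_i^k+A_i(x_i^*-x_i^k)\|^2+\tfrac12\|x_i^*-x_i^{k-1}\|_{Q_i^k}^2 .$$
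Thus $\limsup f_i(x_i^k)\le f_i(x_i^*)$ along the subsequence. Lower semicontinuity gives $F(x^k)\to F(x^*)$ there. Since $r^k\to0$, we obtain $Ax^*=b$ and $\mathcal L(x^*,\lambda^*)=F(x^*)=\mathcal L^\infty$. Passing to the limit in (12) gives $-A^{\mathrm T}\lambda^*\in\partial F(x^*)$. ∎

**Proof of Theorem 3.** We adapt the argument of Bolte et al. (2014) to the nonmonotone sequence $\mathcal L^k$. Their Lemma 6 applies to a proper lower semicontinuous function that is constant and has the KL property on a compact set. It provides $\nu>0$ and a continuous concave function $\psi$ on $[0,\nu)$, with $\psi(0)=0$ and $\psi'>0$ on $(0,\nu)$, such that
$$\psi'\big(\mathcal L(z)-\mathcal L^\infty\big)\operatorname{dist}(0,\partial\mathcal L(z))\ge1$$
for all $z$ near $\Omega$ with $0<\mathcal L(z)-\mathcal L^\infty<\nu$.

Put $T_s=\frac{c_1}2\sum_{k>s}e_k^2$. Letting $t\to\infty$ in (3) gives
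$$2T_s\le\mathcal L^s-\mathcal L^\infty+C_1e_s^2. \tag{14}$$
If some $T_s$ vanishes, the sequence is eventually constant. Otherwise, for each large $s$, one of two cases occurs.

- If $T_s\le C_1e_s^2$, then $e_s/\sqrt{T_s}\ge C_1^{-1/2}$.
- If $T_s>C_1e_s^2$, then (14) gives $\mathcal L^s-\mathcal L^\infty>T_s$. Since $\psi'$ is nonincreasing, the KL inequality and (12) give $C\psi'(T_s)e_s\ge1$.

Hence the concave function $\varphi(T)=\psi(T)+\sqrt T$ satisfies $\varphi'(T_s)e_s\ge c_2>0$ for all large $s$. With $c_3=c_1c_2/2$,
$$\varphi(T_s)-\varphi(T_{s+1})\ge\frac{c_1}2\varphi'(T_s)e_{s+1}^2\ge c_3\frac{e_{s+1}^2}{e_s}\ge c_3(2e_{s+1}-e_s).$$
Summation gives $\sum_ke_k<\infty$. As $\Delta\lambda^k=\gamma r^k$, the sequence has finite length. Its limit is stationary by Theorem 2. ∎

### A.5. Proofs of Theorems 4 and 5

Take $b=0$ and $\tau=(2+\gamma)/(2-\gamma)$. Freeze any original nonsmooth blocks by giving them the indicator of $\{0\}$ and the proximal matrix $I$.

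**Lemma 4.** *For $i\in S$, let $Q_i^k=Q_i$, and let $f_i$ be even and differentiable, with $f_i+\frac12\|\cdot\|^2_{A_i^{\mathrm T}A_i+Q_i}$ strongly convex. Suppose a chain satisfies*
$$\nabla f_i(d_i/2)+A_i^{\mathrm T}\mu_i+Q_id_i=0\quad(i\in S),\qquad0<\|\mu_{n-m}\|<\tau\|\mu_n\|. \tag{15}$$
*Then Algorithm 1 cycles on an extension by one block restricted to $\{-1,1\}$. If $\dim V\ge2$, then for any $\alpha>0$ it also cycles on an extension by blocks restricted to $[-1,1]$, with columns $a_l$ and proximal weights $\alpha\|a_l\|^2$.*

*Proof.* Put $r=2\mu_n/(2-\gamma)\ne0$ and $a=(\mu_{n-m}+\tau\mu_n)/2$. The new columns will sum to $a$. Let $\Xi$ be the state in which all new variables equal $1$, $x_i=d_i/2$ for $i\in S$, and $\lambda=\gamma r/2$. Its residual is
$$a+\tfrac12(\mu_n-\mu_{n-m})=\tfrac12(1+\tau)\mu_n=r .$$
We show that one iteration maps $-\Xi$ to $\Xi$. Evenness then gives the return step.

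At $-\Xi$, the sum of the multiplier and the residual is $-(1+\gamma/2)r=-\tau\mu_n$. Suppose all new variables move from $-1$ to $1$. This sum then becomes $-\tau\mu_n+2a=\mu_{n-m}$. By (15) and strong convexity, the smooth blocks move in turn from $-d_i/2$ to $d_i/2$. The multiplier becomes $-\gamma r/2+\gamma r=\gamma r/2$, so the new state is $\Xi$. It remains to make the new variables move.

*One binary block.* Use the column $a$ and a proximal weight $\sigma$ with
$$0<4\sigma<\tau^2\|\mu_n\|^2-\|\mu_{n-m}\|^2. \tag{16}$$
Up to a common constant, staying at $-1$ costs $\frac12\tau^2\|\mu_n\|^2$, and moving to $1$ costs $\frac12\|\mu_{n-m}\|^2+2\sigma$. Moving is strictly better.

*Interval blocks.* Join the directions of $-\mu_n$ and $\mu_{n-m}$ by a smooth curve $\zeta(t)$, $0\le t\le1$, on the unit sphere of $V$. Put
$$z(t)=(\tau\|\mu_n\|)^{1-t}\|\mu_{n-m}\|^t\zeta(t).$$
This curve runs from $-\tau\mu_n$ to $\mu_{n-m}$. By (15), $\langle z,z'\rangle\le-c$ for some $c>0$. Define $a_l=\frac12\big(z(l/M)-z((l-1)/M)\big)$ for $l=1,\dots,M$. These vectors are nonzero and sum to $a$. For large $M$, uniformly in $l$,
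$$\langle z(l/M),a_l\rangle+2\alpha\|a_l\|^2\le-\frac c{2M}+O(M^{-2})<0. \tag{17}$$
Once the preceding new blocks have moved, block $l$ minimizes
$$\tfrac12\big\|z((l-1)/M)+(x+1)a_l\big\|^2+\tfrac\alpha2\|a_l\|^2(x+1)^2$$
over $[-1,1]$. The derivative at $x=1$ is the left side of (17), so the unique minimizer is $1$. ∎

**Proof of Theorem 4.** Choose a unit vector $\mu_{n-m}\in V$ with $\|\Pi\mu_{n-m}\|=\rho$, and take the chain with $\varepsilon=0$ that starts there. For $i\in S$, let
$$f_i(x)=\tfrac{\bar L}2\max\{\|x\|-\|d_i\|,0\}^2 .$$
This function is even, convex, coercive and semialgebraic. Its gradient is $\bar L$-Lipschitz and vanishes at $\pm d_i/2$.

*Case $\tau\rho>1$.* Condition (15) holds, and Lemma 4 applies. Suppose also that $Q_i=0$, and replace the penalty by $tB$ with $t\ge1$. The normalized columns and the vectors $\mu_i$ are multiplied by $\sqrt t$, so (15) persists. The comparisons (16) and (17) also persist, because the proximal weights stay fixed while the other terms are multiplied by $t$.

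*Case $\tau\rho=1$.* Here $\rho<1$, so some step is nonzero. Let $j$ be the last index with $d_j\ne0$. Put $z=\mu_j=\mu_n$ and $p=P_j\mu_{j-1}\ne0$. Then $P_iz=0$ for $i>j$, and
$$\langle z,p\rangle=\langle\mu_{j-1},(P_j-P_j^2)\mu_{j-1}\rangle\ge0 .$$
For $i\ge j$, replace $f_i$ by $\kappa\|x\|^2_{A_i^{\mathrm T}A_i+Q_i}$, with $\kappa>0$ so small that $L_i\le\bar L$. For these indices, the equations in (15) give $\mu_i=(I-\omega P_i)\mu_{i-1}$, where $\omega=1/(1+\kappa)$.

The matrix $R=(I-\omega P_n)\cdots(I-\omega P_{j+1})$ is invertible, and $Rz=R^{\mathrm T}z=z$. The modified chain ends at $z+(1-\omega)Rp$, whose squared norm is
$$\|z\|^2+2(1-\omega)\langle z,p\rangle+(1-\omega)^2\|Rp\|^2>\|z\|^2=\tau^{-2}.$$
So (15) holds, and Lemma 4 applies again.

In both cases all functions are coercive and all nonsmooth proximal weights are positive, so A(1) and A(2) hold. ∎

**Proof of Theorem 5.** Number the smooth blocks $1,\dots,m$, with $m\ge2$. Define their columns in $V=\mathbb R^m$ by
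$$a_m=\mathbf e_m,\qquad a_j=\rho a_{j+1}+c_\rho\mathbf e_j\quad(j<m).$$
Then $\langle a_i,a_j\rangle=\rho^{|i-j|}$, with $0^0=1$. In particular, $H_j=1$. Listing the coordinates in reverse order gives the structure of Example 3, with a nonzero anti-diagonal.

*The sweep factor.* Gram–Schmidt orthogonalization of the columns gives the orthonormal basis
$$z_1=a_1,\qquad z_{j+1}=\frac{a_{j+1}-\rho a_j}{c_\rho}=c_\rho a_{j+1}-\rho\mathbf e_j .$$
The first $j$ factors of $\Pi$ fix $z_{j+1}$. The next maps it to $-\rho\mathbf e_j$, and the remaining factors fix that vector. Thus $\Pi z_1=0$ and $\Pi z_{j+1}=-\rho\mathbf e_j$, so $\|\Pi\|=\rho$.

*The cycle.* Give every smooth block the function
$$f(x)=-\tfrac\eta2x^2+\eta\max\{|x|-1,0\}^2 .$$
It is even, coercive and semialgebraic, with $\eta$-Lipschitz derivative. Also $f+\frac12x^2$ is strongly convex.

Take all steps $d_j=1$. Since the columns form a basis, we can choose $\mu_0$ so that $\langle a_j,\mu_j\rangle=\eta/2$ for all $j$. As $f'(1/2)=-\eta/2$, the equations in (15) hold. By (5),
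$$\|\mu_0\|^2-\|\mu_m\|^2=m(1-\eta)>0 .$$
Moreover $\langle a_j,\mu_m\rangle=\eta/2+\sum_{l=1}^{m-j}\rho^l$. With $W_0=2\rho+(1-\rho)\eta$, it follows that
$$c_\rho\langle\mathbf e_j,\mu_m\rangle=\langle a_j-\rho a_{j+1},\mu_m\rangle=W_0/2\qquad(j<m).$$
Since $\tau^2-1=8\gamma/(2-\gamma)^2$,
$$\tau^2\|\mu_m\|^2-\|\mu_0\|^2\ge(m-1)\frac{2\gamma W_0^2}{(2-\gamma)^2(1-\rho^2)}-m(1-\eta).$$
By (4) and the hypothesis, the fraction exceeds $1-\eta$. The right side is therefore positive for large $m$. So (15) holds, and Lemma 4 completes the proof. ∎

### A.6. Proof of Theorem 6

By Theorem 2 and convexity, every primal limit point is the unique minimizer $x^*$, and $\mathcal L^\infty=F(x^*)$. Convexity and (12) give
$$F(x^*)\ge F(x^s)+\langle v^s,x^*-x^s\rangle\ge F(x^s)+\langle\lambda^s,r^s\rangle-Ce_s\|x^s-x^*\| .$$
Let $\bar x^s$ be the feasible point in (13). Since $\|x^s-\bar x^s\|\le Ce_s$,
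$$\mathcal L^s-\mathcal L^\infty\le Ce_s\big(\|\bar x^s-x^*\|+e_s\big).$$
Let $\sigma>0$ be the strong convexity modulus. By (13),
$$\tfrac\sigma2\|\bar x^s-x^*\|^2\le F(\bar x^s)-F(x^*)\le Ce_s\big(\|\bar x^s-x^*\|+e_s\big).$$
Hence $\|\bar x^s-x^*\|\le Ce_s$, and so $\mathcal L^s-\mathcal L^\infty\le Ce_s^2$.

Inequality (14) does not use the KL property. It now gives $T_s\le C(T_{s-1}-T_s)$ for $s\ge2$. Thus $T_s$ and $e_s$ decay geometrically, and $(x^k,\lambda^k)$ converges R-linearly. The limit is stationary by Theorem 2. ∎
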